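\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\xbar}{\bar{x}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\comp}{Comp}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{regcond}{Condition}

\begin{document}

\title{A short proof of the higher-order asymptotics\\ for the parametric complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The parametric complexity is the penalty that the minimum description length principle assigns to a statistical model. For exponential families which satisfy Cram\'er's condition, Dowty extended Rissanen's approximation of this quantity to all orders in the sample size $n$, using the theory of multivariate Edgeworth expansions. This paper gives a short, self-contained proof of Dowty's theorem, including the explicit coefficients, which quotes no limit theorem. One Fourier inversion reduces the parametric complexity, up to an exponentially small error, to an integral which is a smooth and even function of $n^{-1/2}$. The expansion is the Taylor series of this function. The argument expresses every coefficient as a Gaussian expectation, and it also covers parameter sets whose boundaries are not smooth.
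\end{abstract}

\section{Introduction}
\label{S:intro}

In the minimum description length (MDL) approach to model selection, competing models are ranked by how well they compress the data \citep{BarronEtAl98}. Suppose that a model $\cM$ with parameter space $\Theta \subseteq \R^d$ gives likelihood $p_n(x^n,\theta)$ to a sample $x^n$ of size $n$, relative to a measure $\mu_n$, and let $\htheta(x^n)$ be the maximum likelihood estimate. By a result of Shtarkov \citep{Shtarkov87}, the code with the least worst-case regret comes from normalizing $p_n(x^n,\htheta(x^n))$. The logarithm of the normalizing constant is called the parametric complexity. It is often infinite, so one usually keeps only the samples whose estimates fall in a compact set $K \subseteq \Theta$, and studies
\begin{equation}
\label{E:comp}
\comp(K) = \log \int_{\htheta^{-1}(K)} p_n(x^n,\htheta(x^n)) \, d\mu_n(x^n).
\end{equation}

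This integral can rarely be evaluated exactly. Following work of Clarke and Barron \citep{ClarkeBarron90} on Bayesian codes, Rissanen \citep{Rissanen96} proved under regularity conditions that
\begin{equation}
\label{E:rissanen}
\comp(K) = \frac d2 \log \frac{n}{2\pi} + \log \vol(K) + o(1),
\end{equation}
where $\vol(K)$ is the mass of $K$ under the unnormalized Jeffreys prior $\pi_\Theta$. Dowty \citep{Dowty15} then found the complete expansion for independent and identically distributed (IID) data from an exponential family. If the family satisfies Cram\'er's condition and $K$ is a smooth $d$-manifold with boundary then, for each integer $s \ge 0$,
\begin{equation}
\label{E:main}
\comp(K) = \frac d2 \log \frac{n}{2\pi}
+ \log \int_K \Bigl( \sum_{j=0}^s F_j(\theta) n^{-j} \Bigr) d\pi_\Theta(\theta) + o(n^{-s}).
\end{equation}
Here the $F_j$ are smooth functions which do not involve $n$, with $F_0=1$ and with $F_1$ and $F_2$ given explicitly by cumulants.

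Our purpose is to give a simpler proof of (\ref{E:main}). To our knowledge, the only earlier proof in this generality is the original one. It averages the likelihood over small geodesic balls, and then appeals to the theorem that multivariate Edgeworth expansions hold uniformly over suitable classes of Borel sets \citep[Corollary 1.4]{BhattacharyaDenker90}. Most of the analytic work lies inside that theorem. The coefficients are then extracted from multivariate Hermite polynomials, and a further result \citep{BarndorffNielsenCox79} removes the half-integral powers of $n$. The proof given here uses none of this. Apart from textbook facts about integration and exponential families, it needs only Fourier inversion for one bump function and Taylor's theorem, and it takes about two pages in full.

Several of the ideas have earlier sources. Averaging over parameters near the estimate is taken from \citep{Dowty15}. Suzuki and Yamanishi \citep{SuzukiYamanishi18} gave an exact Fourier formula for the parametric complexity, assuming that the estimator has an integrable characteristic function, and they used it to recover (\ref{E:rissanen}); see also \citep{SuzukiYamanishi21}, and see \citep{DrmotaEtAl26} for Fourier methods in binary regression. Cram\'er's condition does not imply their assumption, and our Theorem \ref{T:fourier} is a truncated form of their formula which holds without it. Smoothing a sum on an exponentially small scale is a known device in the theory of integro-local limit theorems \citep{BorovkovBorovkov16}, a subject developed in \citep{Stone65,BorovkovMogulskii}. The $F_j$ are the classical saddlepoint coefficients \citep{Daniels54,BarndorffNielsenCox79}, and we obtain them by a familiar version of Laplace's method (compare \citep[\S 2]{Etingof23}). Our contribution is to arrange these ideas so that no limit theorem has to be either quoted or reproved.

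Section \ref{S:defns} fixes the notation and hypotheses. Section \ref{S:higherorder} reduces $\comp(K)$ to a truncated Fourier integral, and Section \ref{S:integrand} expands that integral and deduces (\ref{E:main}). Section \ref{S:examples} has two examples and Section \ref{S:summary} is a summary. The two theorems are proved in Appendix \ref{S:proofs}.

\section{Definitions and regularity conditions}
\label{S:defns}

Let $\cM$ be a natural exponential family of order $d$, smoothly parameterised by an open set $\Theta \subseteq \R^d$. Neither side of (\ref{E:main}) is changed by a reparameterisation, provided that the $F_j$ are carried along as functions on $\cM$. We may therefore take $\Theta$ to be an open set of natural parameters, so that one observation has density
$$ p_1(x,\theta) = e^{x\cdot\theta - \psi(\theta)} $$
relative to a measure $\mu_1$ on $\R^d$ which is not concentrated on an affine hyperplane. For an IID sample $x^n=(x_1,\dots,x_n)$, we write $p_n$ for the product density, $\mu_n$ for the product measure and $\xbar$ for the sample mean.

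We use the following basic facts \citep[Chapters 7--9]{BarndorffNielsen78}. The function $\psi$ is smooth and strictly convex, and its derivatives
$$ \kappa_{a_1\dots a_r} = \frac{\partial^r\psi}{\partial\theta_{a_1}\cdots\partial\theta_{a_r}} $$
are the cumulants of $x_1$. The Hessian $g=g(\theta)$ of $\psi$ is positive definite and is the Fisher information matrix; we denote the entries of $g^{-1}$ by $g^{ab}$. The mean $\xi=f(\theta)=\nabla\psi(\theta)$ defines a diffeomorphism $f$ from $\Theta$ onto an open set $\Xi$, the expectation parameter space. Since $f$ has Jacobian matrix $g$, the Jeffreys prior is
\begin{equation}
\label{E:jeffreys}
d\pi_\Theta = (\det g)^{1/2}\, d\theta = (\det g)^{-1/2}\, d\xi .
\end{equation}
The log-likelihood $n(\xbar\cdot\theta-\psi(\theta))$ is concave, so
\begin{equation}
\label{E:mle}
\htheta(x^n)=\theta \quad\text{if and only if}\quad \xbar=f(\theta).
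\end{equation}
Lastly, let $\E_\xi$ denote expectation under the member of $\cM$ with mean $\xi$, and let
$$ \varphi_\xi(t) = \E_\xi\, e^{i t\cdot(x_1-\xi)} $$
be the centred characteristic function. It is smooth in $(\xi,t)$, because the Laplace transform of $\mu_1$ is holomorphic on $\Theta+i\R^d$.

\begin{remark}
\label{R:idea}
The difficulty in (\ref{E:comp}) is that the parameter depends on the data. As in \citep{Dowty15}, we deal with this by averaging the likelihood over parameters $\xi$ near $\xbar$. However, we average against a smooth bump function of $\xi-\xbar$. Once the order of integration is exchanged, this bump also smooths the distribution of $\xbar$, so Fourier inversion applies at once, whether or not $\xbar$ has a density. Moreover, the smoothed density is needed only at the mean, so we never have to approximate the probability of a set.
\end{remark}

We make two assumptions.

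\begin{regcond}
\label{C:cramer}
Every member of $\cM$ satisfies Cram\'er's condition. That is, $\limsup_{|t|\to\infty}|\varphi_\xi(t)|<1$ for each $\xi\in\Xi$.
\end{regcond}

\begin{regcond}
\label{C:K}
The set $K\subseteq\Theta$ is compact and has positive Lebesgue measure. Also, for some $\alpha>0$, the set of points within distance $\delta$ of the boundary $\partial K$ has Lebesgue measure $O(\delta^\alpha)$ as $\delta\to0$.
\end{regcond}

Condition \ref{C:cramer} is the same as in \citep{Dowty15}, while Condition \ref{C:K} is weaker than the assumption made there. Indeed, a non-empty compact smooth $d$-manifold with boundary has interior points, and its boundary is covered by $O(\delta^{1-d})$ balls of radius $\delta$, so we can take $\alpha=1$. Boxes and other convex bodies are also allowed. If $K$ satisfies Condition \ref{C:K} then so does $f(K)\subseteq\Xi$, since the derivatives of $f$ and $f^{-1}$ are bounded on compact sets.

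\section{Higher order asymptotics}
\label{S:higherorder}

By a \emph{cut-off} we mean a smooth, even, compactly supported function $\chi:\R^d\to[0,1]$ which equals $1$ near the origin. Given a cut-off, put
\begin{equation}
\label{E:In}
I_n(\xi) = \int_{\R^d} \chi(t)\,\varphi_\xi(t)^n \, dt .
\end{equation}
This is a real number, because $\varphi_\xi(-t)$ is the complex conjugate of $\varphi_\xi(t)$. The following theorem shows that $I_n$ determines the parametric complexity to all orders.

\begin{theorem}
\label{T:fourier}
Assume Conditions \ref{C:cramer} and \ref{C:K}. For every cut-off $\chi$ there is some $c>0$ such that
$$ \exp(\comp(K)) = \Bigl(\frac{n}{2\pi}\Bigr)^{d} \int_{f(K)} I_n(\xi)\, d\xi + O(e^{-cn}) $$
as $n\to\infty$.
\end{theorem}

\begin{proof}
This is proved in Section \ref{S:proof_fourier}, along the lines of Remark \ref{R:idea}.
\end{proof}

\begin{remark}
In Step 2 of \citep[\S A.1]{Dowty15}, the Edgeworth error is divided by the volume of a shrinking ball and integrated over the parameter. That route therefore needs an Edgeworth expansion of order higher than $s$, with an error which is uniform in the parameter. The only uniformity needed for Theorem \ref{T:fourier} is the elementary bound (\ref{E:rho}) below.
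\end{remark}

\section{The integrand on the natural parameter space}
\label{S:integrand}

We now describe the expansion of $I_n$. For $\theta\in\Theta$ and $u\in\R^d$, let
$$ T_r(u) = \frac{i^r}{r!} \sum \kappa_{a_1\dots a_r} u_{a_1}\cdots u_{a_r}. $$
Here and below, a sum without limits runs over all values of the indices $a_1,a_2,\dots$ in $\{1,\dots,d\}$. Define polynomials $R_m$ by the identity of formal power series
\begin{equation}
\label{E:R}
\exp\Bigl(\sum_{r\ge3}\varepsilon^{r-2}\,T_r(u)\Bigr) = \sum_{m\ge0}\varepsilon^m R_m(u),
\end{equation}
and set
\begin{equation}
\label{E:F}
F_j(\theta) = \E\,R_{2j}(Z), \qquad\text{where } Z\sim N_d(0,g^{-1}).
\end{equation}
To write these functions out, we need the even moments of $iZ$. Differentiating $\E\,e^{iz\cdot Z}=e^{-z^Tg^{-1}z/2}$ at $z=0$ gives
\begin{equation}
\label{E:h}
h_{a_1\dots a_{2m}} = \E\bigl[(iZ_{a_1})\cdots(iZ_{a_{2m}})\bigr]
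= \frac{(-1)^m}{m!}\,\frac{\partial^{2m}}{\partial z_{a_1}\cdots\partial z_{a_{2m}}}
\Bigl(\frac{z^Tg^{-1}z}{2}\Bigr)^m .
\end{equation}
These are the Hermite numbers of \citep{Dowty15}. By the product rule, $(-1)^m h_{a_1\dots a_{2m}}$ is the sum, over all pairings of the $2m$ indices, of the product of the corresponding entries $g^{ab}$.

\begin{theorem}
\label{T:taylor}
Let $K\subseteq\Theta$ be compact and let $\chi$ be a cut-off with sufficiently small support. Then for every integer $s\ge0$,
\begin{equation}
\label{E:taylor}
\Bigl(\frac{n}{2\pi}\Bigr)^{d/2} (\det g)^{1/2}\, I_n(f(\theta)) = \sum_{j=0}^s F_j(\theta)n^{-j} + O(n^{-s-1})
\end{equation}
uniformly for $\theta\in K$. Each $F_j$ is a real polynomial in the cumulants and the $g^{ab}$, and so is smooth on $\Theta$. The first three are $F_0=1$,
\begin{align}
F_1 ={}& \frac18\sum \kappa_{a_1\dots a_4}\,g^{a_1a_2}g^{a_3a_4}
- \frac18\sum \kappa_{a_1a_2a_3}\kappa_{a_4a_5a_6}\,g^{a_1a_2}g^{a_3a_4}g^{a_5a_6} \nonumber\\
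&- \frac1{12}\sum \kappa_{a_1a_2a_3}\kappa_{a_4a_5a_6}\,g^{a_1a_4}g^{a_2a_5}g^{a_3a_6} \label{E:F1}
\end{align}
and
\begin{align}
F_2 ={}& \frac1{720}\sum \kappa_{a_1\dots a_6}h_{a_1\dots a_6}
+ \frac1{720}\sum \kappa_{a_1a_2a_3}\kappa_{a_4\dots a_8}h_{a_1\dots a_8} \nonumber\\
&+ \frac1{1152}\sum \kappa_{a_1\dots a_4}\kappa_{a_5\dots a_8}h_{a_1\dots a_8} \nonumber\\
&+ \frac1{1728}\sum \kappa_{a_1a_2a_3}\kappa_{a_4a_5a_6}\kappa_{a_7\dots a_{10}}h_{a_1\dots a_{10}} \nonumber\\
&+ \frac1{31104}\sum \kappa_{a_1a_2a_3}\kappa_{a_4a_5a_6}\kappa_{a_7a_8a_9}\kappa_{a_{10}a_{11}a_{12}}h_{a_1\dots a_{12}}. \label{E:F2}
\end{align}
\end{theorem}

\begin{proof}
The left-hand side of (\ref{E:taylor}) is a smooth, even function of $n^{-1/2}$, as we show in Section \ref{S:proof_taylor}.
\end{proof}

Dowty's theorem is an immediate consequence.

\begin{corollary}
\label{C:main}
Under Conditions \ref{C:cramer} and \ref{C:K}, the expansion (\ref{E:main}) holds for every integer $s\ge0$, with coefficients (\ref{E:F}) and with error $O(n^{-s-1})$.
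\end{corollary}

\begin{proof}
Substituting (\ref{E:taylor}) into Theorem \ref{T:fourier} and using (\ref{E:jeffreys}) gives
$$ \exp(\comp(K)) = \Bigl(\frac{n}{2\pi}\Bigr)^{d/2}
\biggl[\int_K \Bigl(\sum_{j=0}^s F_j(\theta)n^{-j}\Bigr) d\pi_\Theta(\theta) + O(n^{-s-1})\biggr]. $$
The integral tends to $\vol(K)>0$, so the result follows on taking logarithms.
\end{proof}

\begin{remark}
Formulae (\ref{E:F1}) and (\ref{E:F2}) are those of \citep[Theorem 2]{Dowty15}, and the two expansions also have the same integrand at every higher order. The integrand $H_s(\xi,\xi)$ of \citep[Theorem 1]{Dowty15} is the ratio, at the origin, of the formal Edgeworth density of $\sqrt n(\xbar-\xi)$ to the density of $N_d(0,g)$. By definition, this Edgeworth density has Fourier transform $e^{-u^Tgu/2}\sum_{m=0}^{2s}n^{-m/2}R_m(u)$, so the ratio is $\sum_{m=0}^{2s}n^{-m/2}\,\E R_m(Z)$. Since $R_m(-u)=(-1)^mR_m(u)$ by (\ref{E:R}), this equals $\sum_{j=0}^sF_j(\theta)n^{-j}$.
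\end{remark}

\section{Examples}
\label{S:examples}

The first example checks the coefficients, and the second shows why Theorem \ref{T:fourier} has an error term.

\subsection{Exponential data}

Let $\mu_1$ be Lebesgue measure on $(0,\infty)$ and let $\Theta=(-\infty,0)$. The $r$th cumulant is $(r-1)!\,\xi^r$, so $T_r(Z)=(iW)^r/r$, where $W=\xi Z$ is standard normal. Hence
$$ F_1=\frac34-\frac{15}{18}=-\frac1{12}, \qquad
F_2=-\frac{15}{6}+\frac{105}{15}+\frac{105}{32}-\frac{945}{72}+\frac{10395}{1944}=\frac1{288}, $$
as found in \citep[\S 5.1]{Dowty15}. Here $\xbar$ has a gamma distribution, which gives the exact value $\exp(\comp(K))=\vol(K)\,n^ne^{-n}/\Gamma(n)$. So Corollary \ref{C:main} becomes Stirling's series
$$ \frac{n^ne^{-n}}{\Gamma(n)} = \sqrt{\frac{n}{2\pi}}\,\Bigl(1-\frac1{12n}+\frac1{288n^2}+O(n^{-3})\Bigr). $$

\subsection{Exponential data with an atom}

Now add a unit mass at the point $1$ to the previous $\mu_1$, so that $\psi(\theta)=\log(e^\theta-1/\theta)$ and $\Xi=(0,\infty)$. Let $q(\xi)\in(0,1)$ be the probability of the atom. Then $|\varphi_\xi(t)|\to q(\xi)$ as $|t|\to\infty$. So Condition \ref{C:cramer} holds, but no power of $\varphi_\xi$ is integrable and the exact formula of \citep{SuzukiYamanishi18} does not apply. In fact, the single sample $(1,\dots,1)$ contributes $q(1)^n$ to $\exp(\comp(K))$ whenever $1\in f(K)$, however small $K$ may be. Therefore no formula which integrates a locally integrable function over $K$ can be exact for all $K$.

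\section{Summary}
\label{S:summary}

We have proved the expansion (\ref{E:main}), with the coefficients found in \citep{Dowty15} and under a weaker condition on $K$, without using any limit theorem. The proof has two independent parts. The first replaces the parametric complexity by a truncated Fourier integral, and it is the only place where Cram\'er's condition and the boundary of $K$ play a role. The second applies Taylor's theorem to one even function, which accounts at the same time for the error bound, the absence of half-integral powers of $n$ and the formula (\ref{E:F}) for the coefficients.

\appendix

\section{Proofs}
\label{S:proofs}

\subsection{Proof of Theorem \ref{T:fourier}}
\label{S:proof_fourier}

We work in $\Xi$, writing $K$ for $f(K)$ and $p_n(x^n,\xi)$ for the likelihood at $f^{-1}(\xi)$. Fix a compact set $L\subseteq\Xi$ whose interior contains $K$, a radius $r_0>0$ such that $\chi(t)=1$ for $|t|\le r_0$, and a smooth probability density $k$ supported in the unit ball of $\R^d$. Constants may depend on these choices, but not on $n$, $\delta$, $x^n$ or $\xi\in L$.

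\medskip
{\em Step 1: averaging the likelihood.} Let $B$ be the set of points at distance at most $\delta$ from $\partial K$, where $\delta>0$ is small enough that $K\cup B\subseteq L$. Put
$$ k_\delta(y)=\delta^{-d}k(y/\delta) \qquad\text{and}\qquad w(\xi)=\E_\xi\,k_\delta(\xi-\xbar). $$
We claim that, for some constant $C$,
\begin{equation}
\label{E:sandwich}
\int_{K\setminus B} w(\xi)\,d\xi \;\le\; \exp(\comp(K)) \;\le\; e^{Cn\delta}\int_{K\cup B} w(\xi)\,d\xi .
\end{equation}

Fix $x^n$ and consider the ball $|\xi-\xbar|\le\delta$. Any segment from a point of $K$ to a point outside $K$ meets $\partial K$. So if $\xbar\notin K$ then the ball misses $K\setminus B$, and if $\xbar\in K$ then the ball lies in $K\cup B$. In the second case,
$$ e^{-Cn\delta}\,p_n(x^n,\xbar) \le p_n(x^n,\xi) \le p_n(x^n,\xbar) $$
throughout the ball. The right-hand inequality is (\ref{E:mle}), and the left-hand one holds because $n^{-1}\log p_n(x^n,\xi)$ is a fixed smooth function of $(\xbar,\xi)$, whose gradient is bounded on $K\times L$. As $k_\delta$ integrates to $1$, in both cases we obtain
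\begin{align*}
\int_{K\setminus B} k_\delta(\xi-\xbar)\,p_n(x^n,\xi)\,d\xi
&\le \mathbf 1_K(\xbar)\,p_n(x^n,\xbar) \\
&\le e^{Cn\delta}\int_{K\cup B} k_\delta(\xi-\xbar)\,p_n(x^n,\xi)\,d\xi ,
\end{align*}
where the middle term means $0$ if $\xbar\notin K$. Integrating with respect to $\mu_n$ gives (\ref{E:sandwich}), by (\ref{E:mle}) and Tonelli's theorem.

\medskip
{\em Step 2: Cram\'er's condition.} There is some $\rho\in(0,1)$ such that
\begin{equation}
\label{E:rho}
|\varphi_\xi(t)|\le\rho \qquad\text{for all } \xi\in L \text{ and } |t|\ge r_0 .
\end{equation}
To see this, let $M(\xi)=\sup_{|t|\ge r_0}|\E_\xi\,e^{it\cdot x_1}|$. If $|\varphi_\xi(t)|=1$ for some $t\ne0$, then $e^{it\cdot x_1}$ is almost surely constant, so $|\varphi_\xi(mt)|=1$ for all integers $m$, contrary to Condition \ref{C:cramer}. Hence $M(\xi)<1$, by that condition and the continuity of $\varphi_\xi$. Also
$$ |M(\xi')-M(\xi)| \le \int |p_1(x,\xi')-p_1(x,\xi)|\,d\mu_1(x), $$
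which tends to $0$ as $\xi'\to\xi$ by Scheff\'e's lemma. So $M$ is continuous, and its maximum on $L$ is less than $1$.

\medskip
{\em Step 3: Fourier inversion.} For large $n$, take
$$ \delta=\sigma/n, \qquad\text{where } \sigma=\rho^{\,n/(d+1)} . $$
The transform $\hat k(t)=\int e^{it\cdot y}k(y)\,dy$ is integrable and satisfies $|\hat k(t)-1|\le|t|$, because $k$ is a smooth probability density supported in the unit ball. By Fourier inversion,
$$ k_\delta(\xi-\xbar) = \Bigl(\frac{n}{2\pi}\Bigr)^d\int \hat k(\sigma t)\prod_{j=1}^n e^{it\cdot(x_j-\xi)}\,dt , $$
and taking expectations gives $w(\xi)=(n/2\pi)^d\int\hat k(\sigma t)\,\varphi_\xi(t)^n\,dt$. We compare this with (\ref{E:In}), using $\chi=1$ and $|\varphi_\xi|\le1$ where $|t|\le r_0$, and using (\ref{E:rho}) elsewhere. Since $\rho^n=\sigma^{d+1}$, for $\xi\in L$ we get
$$ \Bigl|\Bigl(\frac{2\pi}{n}\Bigr)^d w(\xi)-I_n(\xi)\Bigr|
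\le \int_{|t|\le r_0}\sigma|t|\,dt + \rho^n\bigl(\sigma^{-d}\|\hat k\|_1+\|\chi\|_1\bigr) = O(\sigma). $$
Now $|I_n|\le\|\chi\|_1$ and $e^{Cn\delta}=1+O(\sigma)$, while $B$ has measure $O(\delta^\alpha)$ by Condition \ref{C:K}. So both of the outer terms in (\ref{E:sandwich}) are equal to
$$ \Bigl(\frac{n}{2\pi}\Bigr)^d\Bigl(\int_K I_n(\xi)\,d\xi+O(\sigma+\delta^\alpha)\Bigr). $$
Since $\sigma$ and $\delta$ decay exponentially in $n$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{T:taylor}}
\label{S:proof_taylor}

Let $\theta\in K$ and $\xi=f(\theta)$. We omit $\theta$ from the notation. All radii and constants below can be chosen independently of $\theta$, because $\varphi_\xi(t)$ is smooth in $(\xi,t)$ and $K$ is compact.

\medskip
{\em Step 1: a smooth, even function.} Since $\varphi_\xi(0)=1$, the principal logarithm $\Lambda=\log\varphi_\xi$ is smooth on a neighbourhood of some ball $|t|\le r_1$. By the definition of cumulants, its Taylor series at $0$ is $-t^Tgt/2+\sum_{r\ge3}T_r(t)$. In particular $\Lambda$ and $\nabla\Lambda$ vanish at $0$, so
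$$ \Lambda(t)=-t^TA(t)\,t, \qquad\text{where } A(t)=-\int_0^1(1-\tau)\,\nabla^2\Lambda(\tau t)\,d\tau . $$
The matrix $A(t)$ is smooth in $t$ and $A(0)=g/2$. After reducing $r_1$, there is therefore some $b>0$ such that $\re\,(u^TA(t)u)\ge b|u|^2$ for all $|t|\le r_1$ and $u\in\R^d$.

Suppose that $\chi$ is supported in the open ball $|t|<r_1$. For real $\varepsilon$, define
$$ G(\varepsilon,u)=\chi(\varepsilon u)\,e^{-u^TA(\varepsilon u)u}
\qquad\text{and}\qquad J(\varepsilon)=\int_{\R^d}G(\varepsilon,u)\,du , $$
where $G=0$ if $|\varepsilon u|\ge r_1$. The substitution $t=u/\sqrt n$ in (\ref{E:In}) shows that $n^{d/2}I_n(\xi)=J(n^{-1/2})$.

The function $G$ is smooth. Each derivative of $\chi$ and $A$ is bounded on $|t|\le r_1$, and each differentiation with respect to $\varepsilon$ brings out at most three powers of $u$. Thus, for every $m\ge0$,
$$ |\partial_\varepsilon^m G(\varepsilon,u)| \le C_m(1+|u|)^{3m}e^{-b|u|^2} \qquad\text{for all $\varepsilon$ and $u$.} $$
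So $J$ can be differentiated under the integral sign any number of times, and each of its derivatives is bounded. Also $J$ is even, because $G(-\varepsilon,-u)=G(\varepsilon,u)$. Its odd derivatives therefore vanish at $0$, and Taylor's theorem gives
\begin{equation}
\label{E:J}
n^{d/2}I_n(\xi) = \sum_{j=0}^s\frac{J^{(2j)}(0)}{(2j)!}\,n^{-j}+O(n^{-s-1}).
\end{equation}

\medskip
{\em Step 2: the coefficients.} For fixed $u$ and small $\varepsilon\ne0$, we have $G(\varepsilon,u)=\exp(\varepsilon^{-2}\Lambda(\varepsilon u))$. By (\ref{E:R}), the Taylor series of $G$ at $\varepsilon=0$ is therefore $e^{-u^Tgu/2}\sum_{m\ge0}\varepsilon^mR_m(u)$. Hence
$$ \frac{J^{(2j)}(0)}{(2j)!} = \int_{\R^d}e^{-u^Tgu/2}R_{2j}(u)\,du = (2\pi)^{d/2}(\det g)^{-1/2}F_j(\theta), $$
and (\ref{E:J}) becomes (\ref{E:taylor}).

The polynomial $R_{2j}$ is a rational linear combination of products of the $T_r$, each of even total degree in $u$. So $F_j$ is a real polynomial in the cumulants and the $g^{ab}$, by (\ref{E:h}). Expanding (\ref{E:R}) gives $R_0=1$,
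$$ R_2=T_4+\tfrac12T_3^2 \qquad\text{and}\qquad
R_4=T_6+T_3T_5+\tfrac12T_4^2+\tfrac12T_3^2T_4+\tfrac1{24}T_3^4 . $$
Taking expectations term by term with (\ref{E:h}), we get $F_0=1$, the formula (\ref{E:F2}), and
$$ F_1=\frac1{24}\sum\kappa_{a_1\dots a_4}h_{a_1\dots a_4}
+\frac1{72}\sum\kappa_{a_1a_2a_3}\kappa_{a_4a_5a_6}h_{a_1\dots a_6}. $$
Cumulants are symmetric in their indices, so the three pairings in $h_{a_1\dots a_4}$ contribute equally. Of the fifteen pairings in $h_{a_1\dots a_6}$, nine join the two triples of indices by one pair and six join them by three pairs, and pairings of the same kind again contribute equally. This gives the coefficients $3/24$, $-9/72$ and $-6/72$ of (\ref{E:F1}). \qed

\end{document}
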